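# Joint Estimation of Quantile Planes on an Unknown Response Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quantile regression requires the response scale to be chosen in advance. We treat the scale as an unknown increasing function of smoothness $s>1$. When the model holds at $m$ equally spaced quantile levels, the minimax rate for a conditional quantile is shown to be $n^{-1/2}+(nm)^{-s/(2s+1)}$ in any fixed dimension. Thus $m$ levels are worth $m$ independent samples, until the parametric rate is reached. When the model holds on an interval of levels, we find the information bound and construct an estimator that attains it. The parametric rate extends to a larger model that contains quantile regression, distribution regression with an unknown link, and the Cox and Aalen models. For this model we obtain finite-sample confidence bands of width $O(n^{-1/2})$, even when its parameters are not identified.

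## 1. Introduction

The quantile regression of Koenker and Bassett (1978) fits each conditional quantile $Q_\tau(x)$ separately. Yang and Tokdar (2017) characterized the non-crossing families of quantile planes over a convex predictor domain, and argued for fitting a whole family at once so that the levels can share information. How much can be gained in this way? In their model, separate fits already converge at rate $n^{-1/2}$, so under the usual regularity conditions only constants are at stake.

That model assumes that the analyst knows the scale on which the quantiles are linear. Yang and Tokdar use raw concentrations in one case study and logarithms of times in the other. We study the model
$$h(Q_\tau(x))=\ell_\tau(x):=\beta_0(\tau)+x^T\beta(\tau),\tag{1}$$
where $h$ is increasing and unknown. At one level and with one predictor, (1) allows an arbitrary monotone curve, and only nonparametric rates are possible. We show that joint estimation removes this cost.

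Earlier work on (1) falls into three groups.

- *Parametric scales.* Machado and Mata (2000) and Mu and He (2007) take $h$ from the Box–Cox family.
- *One level at a time.* The direction of $\beta(\tau)$ is estimable at rate $n^{-1/2}$ (Chaudhuri et al., 1997; Khan, 2001), but the scale and the quantile surface are estimated more slowly (Wu et al., 2010; Khan et al., 2011).
- *Restricted heterogeneity.* Horowitz (1996), Ye and Duan (1997) and Chen (2002) estimate $h$ at rate $n^{-1/2}$ when the slopes do not vary with $\tau$; see also Dabrowska (2005) and Chiappori et al. (2015). Zhou et al. (2008) and Chen and Zhang (2020) allow parametric heteroscedasticity.

To our knowledge, the parametric rate has not been obtained with both $h$ and the slope curves nonparametric. For a known scale, Chen et al. (2017) give an estimator that is efficient for the model imposed at finitely many levels.

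Section 2 determines the minimax rate for (1) as a function of the number of levels. Section 3 gives an efficient estimator when all levels in an interval are used. Section 4 lets the scale depend on the predictors. This places quantile regression and distribution regression (Foresi and Peracchi, 1995; Chernozhukov et al., 2013) inside one model that is still estimable at the parametric rate.

The gain has a geometric source. Non-crossing quantile surfaces reach a given response value at different predictor values, so they measure the curvature of $h$ there with different observations. A shared unknown function of the predictors gives no such gain: the model $Q_\tau(x)=\mu(x)+\Phi^{-1}(\tau)$ has the usual nonparametric rate (Stone, 1980).

Averaging over predictors to recover a function of the response is an idea of Horowitz (1996). We also use one-step correction with sample splitting (Bickel et al., 1993), growing sets of moment conditions (Chamberlain, 1987), minimum distance estimation (Yatracos, 1985), and the compactness argument for sums of function spaces familiar from Breiman and Friedman (1985).

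## 2. A theory of borrowing across quantile levels

### 2.1 The model and its minimax rate

Let $\mathcal X\subset\mathbb R^p$ be compact and convex with non-empty interior, and let $T\subset(0,1)$ be a compact interval of length $|T|>0$. Let $T_m$ consist of the midpoints of the $m$ equal parts of $T$, and put $T_\infty=T$. Fix $s>1$, $\alpha\in(0,1]$ and $L>1$. Hölder norms include the supremum norm. Let $\Theta_m$ be the convex set of pairs $(h,\ell)$ such that:

**(A1)** $h:\mathbb R\to\mathbb R$ satisfies $|h(0)|\le L$, $h'\ge 1/L$ and $\|h'\|_{C^{s-1}}\le L$.

**(A2)** On $\mathcal X$, $|\ell_\tau|\le L$ for $\tau\in T_m$, and $(\tau'-\tau)/L\le\ell_{\tau'}-\ell_\tau\le L(\tau'-\tau)$ for $\tau<\tau'$ in $T_m$.

Condition (A2) is a quantitative form of non-crossing. Only the values of $h$ on the range of the quantiles matter, so (A1) accommodates logarithms and powers.

Let $\mathcal P_m$ be the set of laws of $(X,Y)$ that satisfy (1) on $T_m\times\mathcal X$ for some $(h,\ell)\in\Theta_m$ and have a density $f$ on $\mathcal X\times\mathbb R$ such that:

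**(A3)** The marginal density satisfies $f_X\le L$. On the set where $|y-Q_\tau(x)|\le1/L$ for some $\tau\in T_m$, we have $f\ge1/L$ and $\|f\|_{C^\alpha}\le L$.

Note that $\mathcal P_\infty\subset\mathcal P_m$. We observe $n$ independent copies of $(X,Y)$. Constants $c,C>0$ may change from line to line but never depend on $n$ or $m$.

**Theorem 1.** *Let $x_0$ be interior to $\mathcal X$ and let $L$ be sufficiently large. For all $n\ge1$, $1\le m\le\infty$ and $\tau_0\in T_m$,*
$$c\,\delta\le\inf_{\tilde Q}\sup_{P\in\mathcal P_m}\big[E\{\tilde Q-Q_{\tau_0}(x_0)\}^2\big]^{1/2}\le C\delta,\qquad \delta=n^{-1/2}+(nm)^{-s/(2s+1)}.$$

The parametric rate therefore holds exactly when $m\gtrsim n^{1/(2s)}$. The required smoothness does not grow with $p$. The slopes may be small or zero, in which case $h$ need not be identified. The rest of this section proves the theorem.

### 2.2 Pooling curvature across non-crossing planes

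A *weight system* $W$ is a family of functions $W_\tau$ on $\mathcal X$, finitely many of them non-zero. Write
$$|W|=\sum_\tau|W_\tau|,\qquad\langle W,R\rangle=\sum_\tau\int W_\tau R_\tau\,dx.$$
Given planes $\ell$, a level $\tau_0$ and a ball $B(x_0,r)\subset\mathcal X$, put $z_0=\ell_{\tau_0}(x_0)$ and $\rho=\|\beta(\tau_0)\|$. Call $W$ *local* at $(\tau_0,x_0,r)$ if each $W_\tau$ vanishes outside
$$\{x\in B(x_0,r):|\ell_\tau(x)-z_0|\le\rho r\}.$$
Constants below may depend on $r$.

**Lemma 2.** *Let $m<\infty$, let $\ell$ satisfy (A2), and let $0<w\le1$. There is a local system $W$ with*
$$\int|W|\le C,\qquad |W|\le C\{1+(mw)^{-1}\},$$
*such that whenever $R_\tau=A_\tau-\psi\circ\ell_\tau$ with each $A_\tau$ affine,*
$$|\langle W,R\rangle-R_{\tau_0}(x_0)|\le C\|\psi'\|_{C^{s-1}}w^s.$$

*Proof.* If $\rho=0$, then $R_{\tau_0}$ is affine, and we let $W_{\tau_0}$ be the uniform density on the ball. Otherwise put
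$$v=\rho r/8,\qquad J=\{\tau\in T_m:|\tau-\tau_0|\le v/L\}.$$
Applying (A2) on the ball gives $\rho\le L/r$ and $\|\beta(\tau)-\beta(\tau_0)\|\le L|\tau-\tau_0|/r$. Hence $\#J\ge mv/L$, and for $\tau\in J$,
$$\rho/2\le\|\beta(\tau)\|\le2\rho,\qquad|\ell_\tau(x_0)-z_0|\le v.$$

Let $\pi_\tau$ be the projection orthogonal to $\beta(\tau)$. Let $\chi$ be a continuous radial probability density in dimension $p-1$, supported within radius $r/2$; take $\chi=1$ if $p=1$. For $k$ supported in $[-v,v]$, define
$$\Lambda_\tau k(x)=\|\beta(\tau)\|\,k(\ell_\tau(x)-z_0)\,\chi(\pi_\tau(x-x_0)).$$
By the preceding bounds this has the support required of a local system. If $x_\tau$ is the point of $\{\ell_\tau=z_0\}$ nearest to $x_0$, a change of variables gives
$$\int(\Lambda_\tau k)R_\tau\,dx=\int k(t)\Big\{A_\tau\Big(x_\tau+\frac{t\beta(\tau)}{\|\beta(\tau)\|^2}\Big)-\psi(z_0+t)\Big\}dt.\tag{2}$$
When $k$ has zero integral and zero first moment, the right side does not depend on $\tau$.

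Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $K_u=K(\cdot/u)/u$, take $u=\min(w,v)$, and set
$$W_\tau=1(\tau=\tau_0)\,\Lambda_{\tau_0}K_v+\frac{1(\tau\in J)}{\#J}\,\Lambda_\tau(K_u-K_v).\tag{3}$$
By (2), $\langle W,R\rangle=A_{\tau_0}(x_0)-\int K_u(t)\psi(z_0+t)\,dt$. Taylor's theorem gives the error bound, and clearly $\int|W|\le3\int|K|$.

The terms involving $K_v$ contribute at most $C$ to $|W|$. If $u=w<v$, then $|\Lambda_\tau K_w|\le Cv/w$. At any $x$, non-crossing allows at most $1+Cmw$ levels with $|\ell_\tau(x)-z_0|\le w$. These terms therefore contribute at most $C(v/w)(1+mw)/(mv)$. ∎

### 2.3 Estimation by correction and convex projection

A *pilot* is a pair $(\hat h,\hat\ell)\in\Theta_m$ together with a function $\hat f\ge1/L$. Put $\hat Q_\tau=\hat h^{-1}\circ\hat\ell_\tau$ and
$$\xi_W(x,y)=\sum_\tau W_\tau(x)\,\frac{\hat h'(\hat Q_\tau(x))}{\hat f(x,\hat Q_\tau(x))}\,\{\tau-1(y\le\hat Q_\tau(x))\}.$$
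On the true scale, the error of the pilot has exactly the form required by Lemma 2:
$$R_\tau:=h(Q_\tau)-h(\hat Q_\tau)=\ell_\tau-\psi\circ\hat\ell_\tau,\qquad\psi=h\circ\hat h^{-1}.$$
By (A1), $\psi'\ge L^{-2}$ and $\|\psi'\|_{C^{s-1}}\le C$. From now on $z_0$, $\rho$ and locality refer to the pilot planes.

**Lemma 3.** *Suppose that for all $\tau\in T_m$ and $x\in B(x_0,r)$,*
$$|\hat Q_\tau(x)-Q_\tau(x)|\le\Delta\le\epsilon\le1/L,\qquad|(\hat f-f)(x,\hat Q_\tau(x))|\le\epsilon.$$
*There is $\kappa>0$, depending only on $s$ and $\alpha$, such that every local system satisfies*
$$P\xi_W=\frac{\langle W,R\rangle}{\psi'(z_0)}+O\Big(\Delta\epsilon^\kappa\int|W|\Big).$$

*Proof.* Put $a=\min(s-1,1)$ and $E_\tau=\hat h'(\hat Q_\tau)(Q_\tau-\hat Q_\tau)$. Since
$$f_X(x)\{\tau-F(\hat Q_\tau(x)\mid x)\}=\int_{\hat Q_\tau(x)}^{Q_\tau(x)}f(x,y)\,dy,$$
condition (A3) gives $P\xi_W=\langle W,E\rangle+O(\Delta\epsilon^\alpha\int|W|)$. By (A1), $R_\tau=\psi'(\hat\ell_\tau)E_\tau+O(\Delta^{1+a})$.

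It remains to show that $\psi'$ oscillates by $O(u^a)$ on $[z_0-\rho r,z_0+\rho r]$, where $u=\Delta^{1/(1+a)}$. If this interval is shorter than $u$, use Hölder continuity. Otherwise, restrict $|R_{\tau_0}|\le L\Delta$ to the diameter of the ball parallel to $\hat\beta(\tau_0)$. This shows that $\psi$ is within $L\Delta$ of an affine function on the interval. Every subinterval of length $u$ then contains a point where their derivatives differ by at most $2L\Delta/u=2Lu^a$. Hölder continuity completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Let $m<\infty$ and $w=(nm)^{-1/(2s+1)}$. Given a pilot, take $W$ from Lemma 2, and let $\mathbb P$ denote an average over a fresh, fixed fraction of the sample. The *correction step* is
$$\tilde Q_{\tau_0}(x_0)=\hat Q_{\tau_0}(x_0)+\mathbb P\xi_W\big/\hat h'(\hat Q_{\tau_0}(x_0)).\tag{4}$$
By Lemmas 2 and 3, its conditional bias is $O(w^s+\Delta\epsilon^\kappa)$. Both $|\xi_W|$ and $P\xi_W^2$ are at most $C\{1+(mw)^{-1}\}\le Cn\delta^2$. The conditional variance of (4) is therefore $O(\delta^2)$. By Bernstein's inequality, its random error is $O(\delta\log n)$ simultaneously over a $1/n$-net of points $(\tau_0,x_0)$, with probability $1-O(n^{-2})$.

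The *projection step* turns values $\tilde Q$ on such a net into a new pilot. It minimizes
$$\max_{(\tau,x)\text{ in the net}}|\hat h(\tilde Q_\tau(x))-\hat\ell_\tau(x)|$$
over $\Theta_m$, to within $1/n$. This is a convex problem. If $|\tilde Q-Q|\le e$ on the net, the true pair has objective at most $Le$. All quantile surfaces from $\Theta_m$ are uniformly Lipschitz in $(\tau,x)$, so the new pilot has error $O(e+1/n)$ on the region covered by the net.

To start, use cubes of side $n^{-1/(4p+4)}$. Let $\hat f$ be the histogram of $(X,Y)$, truncated below at $1/L$. Take sample quantiles of $Y$ within the cubes of $X$, and project them. By (A3) and the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the hypotheses of Lemma 3 hold with $\Delta_0=\epsilon=n^{-c_1}$, for some $c_1\in(0,1/3)$ depending only on $p$ and $\alpha$. They hold on any fixed compact subset of the interior of $\mathcal X$, with probability $1-O(n^{-2})$.

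Now alternate correction and projection on fresh data, shrinking the region by $r$ each time. The error bounds satisfy
$$\Delta_{k+1}\le C(n^{-c_1\kappa}\Delta_k+\delta\log n).$$
After $\lceil1/(c_1\kappa)\rceil$ rounds, $\Delta\le C\delta\log n$. Choose $r$ small enough that the final region contains a ball around $x_0$. One last correction at $(\tau_0,x_0)$ has bias $O(\delta)$ and variance $O(\delta^2)$. Truncating it to $[-2L^2,2L^2]$, which contains the target, controls the exceptional events.

For $m=\infty$, form the weights on $T_n$ and project onto $\Theta_\infty$. Replacing $\tau_0$ by its nearest neighbor in $T_n$ costs $O(1/n)$. ∎

### 2.4 A matching lower bound

*Proof of the lower bound in Theorem 1.* Translate so that $x_0=0$, and let $X$ be uniform on $\mathcal X$. Let $\vartheta$ be smooth, equal to one near $T$ and to zero near $0$ and $1$. For a function $\eta$ of small $C^s$ norm, let $P_\eta$ have conditional quantiles
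$$Q_u(x)=x_1+u+\eta(x_1)\vartheta(u),\qquad0<u<1.$$
Suppose $\eta$ has period $|T|/m$, or is constant if $m=\infty$. Then for $\tau\in T_m$,
$$Q_\tau(x)=g(x_1+\tau),\qquad g(z)=z+\eta(z-\tau_0).$$
The density is constant near these surfaces, so $P_\eta\in\mathcal P_m$ with $h=g^{-1}$. The laws $P_\eta$ and $P_0$ have the same support and density ratio $1+O(|\eta(x_1)|)$. Hence $\chi^2(P_\eta,P_0)\le C\,E\eta(X_1)^2$, while their targets differ by $\eta(0)$.

Le Cam's two-point bound with $\eta\equiv cn^{-1/2}$ gives the first term of $\delta$. The second term is the larger one only if $m^{2s}\le n$, and then $w=(nm)^{-1/(2s+1)}\le1/m$. Give $\eta$ one smooth bump per period, of width $|T|w$ and height $cw^s$, with a peak at zero. Then $E\eta(X_1)^2\le Cc^2mw^{2s+1}=Cc^2/n$, which gives the second term. ∎

## 3. Efficient estimation

Once the rate is parametric, the question is the best constant. Let $\mathcal D$ be the space of functions $D(u,x)$ that are absolutely continuous in $u\in[0,1]$, vanish at $u=0$ and $u=1$, and satisfy
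$$\|D\|^2=E\int_0^1\{\partial_uD(u,X)\}^2du<\infty.$$
Dots denote derivatives of curves. Let $\mathcal D_0$ consist of those $D\in\mathcal D$ for which
$$\dot\ell_\tau(x)D(\tau,x)=A_\tau(x)-\psi(\ell_\tau(x))\quad\text{on }T\times\mathcal X,\tag{5}$$
where $\psi$ is smooth and $A_\tau$ is affine with coefficients smooth in $\tau$. Put
$$V=\{\dot Q_{\tau_0}(x_0)\}^2\sup_{0\ne D\in\mathcal D_0}\frac{D(\tau_0,x_0)^2}{\|D\|^2}.$$

**Theorem 4.** *Fix $\tau_0\in T$ and an interior point $x_0$. There is an estimator $\tilde Q$ with the following property. Let $P\in\mathcal P_\infty$ satisfy (1) on an open interval containing $T$, with twice continuously differentiable coefficients and with $\beta(\tau)\ne0$ on $T$. Then $0<V<\infty$, the estimator is asymptotically linear, and*
$$\sqrt n\,\{\tilde Q-Q_{\tau_0}(x_0)\}\Rightarrow N(0,V).$$
*No estimator that is regular at $P$ in the model $\bigcup_L\mathcal P_\infty$ has smaller asymptotic variance. Moreover, $V$ is consistently estimable.*

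The proof is in Appendix A. It uses the fact that many weight systems reproduce $R_{\tau_0}(x_0)$. Their differences give statistics with negligible mean, and regressing (4) on a slowly growing list of these removes all excess variance.

## 4. A common model for quantile and distribution regression

We now let the scale depend on $x$. Let $\phi:\mathcal X\to\mathbb R^d$ be a $C^1$ feature map whose components are linearly independent on every open set, such as $\phi(x)=(1,x)$ or a polynomial basis. Suppose that $y=Q_\tau(x)$ solves
$$\phi(x)^T\gamma(y)=\phi(x)^T\beta(\tau),\qquad\tau\in T,\tag{6}$$
where both curves are unknown and $\beta$ now includes the intercept. With $\phi(x)=(1,x)$, this contains the following models.

| Restriction | Model |
|---|---|
| $\gamma=(y,0,\dots,0)$ | Linear quantile regression |
| $\gamma=(h(y),0,\dots,0)$ | Model (1) |
| The same, with constant slopes | Transformation models, including Cox and proportional odds |
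| $\beta=(G^{-1}(\tau),0,\dots,0)$ | Distribution regression with unknown link $G$ |
| The same, with $G(z)=1-e^{-z}$ | Additive hazards (Aalen, 1989) |

The curves need not be identified even up to affine changes. For example, $y=x+\tau$ is also described, for small $\varepsilon$, by
$$y+\varepsilon(y^2-xy)=x+\tau+\varepsilon(\tau^2+x\tau).$$
Our argument therefore works with the quantiles directly.

Fix a compact interval $\mathcal Y$. Let $\Psi$ be the set of pairs $\theta=(\gamma,\beta)$, defined on $\mathcal Y$ and $T$, such that:

- both curves have $C^{1+\alpha}$ norm at most $L$;
- $\phi^T\dot\gamma\ge1/L$ and $\phi^T\dot\beta\ge1/L$ on $\mathcal X$;
- equation (6) has a solution $Q^\theta_\tau(x)\in\mathcal Y$ for every $(\tau,x)\in T\times\mathcal X$.

Let $F^\theta(\cdot\mid x)$ be the inverse of $\tau\mapsto Q_\tau^\theta(x)$. Let $\mathcal Q$ consist of all surfaces $Q^\theta_\tau$ and all constants in $\mathcal Y$. Define
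$$\Gamma_n(\theta)=\sup_{q,B}\Big|\frac1n\sum_{i=1}^n1_B(X_i)\big\{1(Y_i\le q(X_i))-F^\theta(q(X_i)\mid X_i)\big\}\Big|.$$
The supremum is over $q\in\mathcal Q$ and rectangles $B\subset\mathcal X$ on which $F^\theta(q(x)\mid x)$ is defined.

**Theorem 5.** *Suppose $Q=Q^{\theta^*}$ for some $\theta^*\in\Psi$, $f_X$ is continuous and positive, and $f(y\mid x)\le L$ on $\mathcal Y$. There is a constant $C_0$, not depending on $P$, such that for all $n$ and $t>0$ the set*
$$\mathcal C_n=\{\theta\in\Psi:\Gamma_n(\theta)\le(C_0+t)/\sqrt n\}$$
*satisfies the following with probability at least $1-e^{-t^2/2}$.*

*(a) It contains $\theta^*$.*

*(b) For every compact subset $S$ of the interior of $T\times\mathcal X$ on which $\nabla_xQ\ne0$,*
$$\sup_{\theta\in\mathcal C_n}\ \sup_S|Q^\theta-Q|\le C_{P,S}\,(1+t)/\sqrt n.$$

*Proof.* **Stochastic part.** Let $Z_n$ be the largest deviation between the empirical and population means of the summands of $\Gamma_n$, over all admissible $(\theta,q,B)$. Extend $F^\theta$ to be constant beyond its extreme surfaces. Then $Q^\theta$ and $F^\theta$ are Lipschitz in their arguments, and in $\theta$ for the supremum norm.

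In that norm $\Psi$ has metric entropy $O(\epsilon^{-1/(1+\alpha)})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). A bracket of width $\epsilon^2$ for $q$ gives a bracket of $L^2(P)$ size $O(\epsilon)$ for $1(y\le q(x))$. Rectangles have polynomial bracketing numbers. The summands therefore have bracketing entropy $O(\epsilon^{-2/(1+\alpha)})$, whose square root is integrable at zero.

The bracketing maximal inequality (ibid., Theorem 2.14.2) bounds $\sqrt n\,EZ_n$ by a multiple $C_0$ of that integral. By the bounded differences inequality, $Z_n\le(C_0+t)/\sqrt n$ with the stated probability. This gives (a), since $\Gamma_n(\theta^*)\le Z_n$.

Let $\Gamma$ be the population version of $\Gamma_n$. Since $\Gamma\le\Gamma_n+Z_n$, part (b) follows from
$$\sup_S|Q^\theta-Q|\le C\,\Gamma(\theta)\qquad\text{for all }\theta\in\Psi.\tag{7}$$

**Localization.** If (7) fails, there are $\theta_k=(\gamma_k,\beta_k)$ and points of $S$ at which $|Q^{\theta_k}-Q|>k\Gamma(\theta_k)$. We may assume these points converge to $(\tau_0,x_0)$. The quantiles are bounded, so $\Gamma(\theta_k)\to0$.

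Taking $q=Q_\tau^{\theta_k}$ shows that any uniform limit point $Q^\infty$ satisfies $F(Q^\infty_\tau(x)\mid x)=\tau$ almost everywhere. Hence $Q^{\theta_k}\to Q$ uniformly, by the Arzelà–Ascoli theorem.

Write $x=(x_1,x')$, labelled so that $\partial_{x_1}Q_{\tau_0}(x_0)\ne0$. Then $(y,\tau,x')$, with $\tau=F(y\mid x)$, are $C^1$ coordinates near $(x_0,Q_{\tau_0}(x_0))$. Let $N=I\times T'\times B'$ be a small closed box around that point in these coordinates.

For large $k$, the difference $D_k=F^{\theta_k}-F$ is defined on $N$. Write $\|\cdot\|_N$ for the supremum over $N$. Since $\partial_yF^{\theta_k}\ge c$,
$$\Gamma(\theta_k)=o(\|D_k\|_N),\qquad\|D_k\|_N>0.\tag{8}$$
Equation (6) for $\theta_k$ gives the exact identity
$$\omega_kD_k=\phi(x)^T\{\gamma_k(y)-\beta_k(\tau)\},\qquad\omega_k=\int_0^1\phi^T\dot\beta_k(\tau+vD_k)\,dv.\tag{9}$$
The functions $\omega_k$ are equicontinuous and bounded away from zero and infinity.

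**A linear inequality.** For $u=(u_1,u_2)\in C(I,\mathbb R^d)\times C(T',\mathbb R^d)$, put $R_u=\phi^T\{u_1(y)+u_2(\tau)\}$ and
$$\mathcal Au=\Big(\iint\phi R_u\,d\tau\,dx',\ \iint\phi R_u\,dy\,dx'\Big).$$
The diagonal blocks of $\mathcal A$ are multiplications by continuous Gram matrices. These are invertible, because each slice of $N$ with $y$ or $\tau$ fixed covers an open set of predictor values. The off-diagonal blocks are integral operators with continuous kernels, and hence compact.

Thus $\mathcal A$ is Fredholm, and $\operatorname{dist}(u,\ker\mathcal A)\le C\|\mathcal Au\|_\infty$. The $L^2$ inner product of $u$ with $\mathcal Au$ is $\int_NR_u^2$, so $R_u=0$ on the kernel. Whatever that kernel is, we conclude that
$$\|R_u\|_N\le C\|\mathcal Au\|_\infty.\tag{10}$$

**Conclusion.** Apply (10) to $u^{(k)}=(\gamma_k,-\beta_k)$. By (9) and a change of variables, each value of $\mathcal Au^{(k)}$ has the form
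$$\int c_k(x)D_k(x,q(x))\,dP_X(x).$$
Here $q$ is a constant or a true quantile surface, so $q\in\mathcal Q$. The weights $c_k$ are bounded and equicontinuous, uniformly over $k$ and over slices. The region of integration lies over $B'$, between two uniformly Lipschitz graphs.

Cut this region into cubes of side $\epsilon$. The incomplete cubes have total volume $O(\epsilon)$. On each complete cube, replace $c_k$ by a constant. This gives
$$\|\mathcal Au^{(k)}\|_\infty\le C\epsilon^{-p}\,\Gamma(\theta_k)+e(\epsilon)\|D_k\|_N,$$
where $e(\epsilon)$ does not depend on $k$ and tends to zero with $\epsilon$. By (8), the left side is $o(\|D_k\|_N)$. This contradicts (9) and (10). ∎

**Corollary 6.** *In Theorem 5, suppose that $\theta^*$ has the form (1), with slopes that never vanish. Minimize $\Gamma_n$, to within $n^{-1/2}$, over the elements of $\Psi$ of that form. After one common affine normalization, the estimates of $h$ and of all coefficient curves have error $O_P(n^{-1/2})$. This holds uniformly on compact subsets of the interiors of the quantile range and of $T$.*

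*Proof.* The minimizer has $\Gamma\le2Z_n+n^{-1/2}$. Apply (7), and then Lemma 7 below on a subinterval of $T$. ∎

## 5. Discussion

With an unknown scale, the case for joint estimation is stronger than in the model of Yang and Tokdar (2017). Modelling one level gives a nonparametric rate, whereas modelling an interval of levels gives the parametric rate. Finitely valued predictors can be included in the rate statements by conditioning on their values.

Our results concern central levels and interior predictor values, and they take the bounds defining each class as known. The lower bound in Theorem 1 uses the equal spacing of the levels, so irregular grids may behave differently. In Theorem 5 the width constant depends on the truth, and we claim neither efficiency nor a fast algorithm there.

Model (6) is well suited to likelihood methods. Its conditional density is $\phi^T\dot\gamma(y)/\phi^T\dot\beta(\tau)$, and when $\phi$ includes an intercept, each curve can be given the non-crossing parametrization of Yang and Tokdar. Whether the resulting posterior attains the parametric rate remains open.

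## Appendix A. Technical details

### A.1 Auxiliary results

**Lemma 7.** *Let $(h,\ell),(\hat h,\hat\ell)\in\Theta_\infty$, with $\beta(\tau)\ne0$ on $T$. Suppose $|\hat Q-Q|\le\Delta$ on $T\times\mathcal X_0$, where $\mathcal X_0$ contains a ball $B$. Then there are constants $a,b$ such that*
$$\hat\ell=a+b\ell+O(\Delta)\ \text{ on }T\times\mathcal X,\qquad\hat h=a+bh+O(\Delta)\ \text{ on }Q(T\times\mathcal X_0).$$
*The implied constants depend only on $L$, $\mathcal X$, $\ell$ and $B$. For small $\Delta$, $a$ is bounded and $b$ is bounded away from zero and infinity.*

*Proof.* We have $(\hat h\circ h^{-1})(\ell_\tau)=\hat\ell_\tau+O(\Delta)$ on $\mathcal X_0$. So $\hat h\circ h^{-1}$ is within $O(\Delta)$ of an affine function on each interval $\ell_\tau(B)$. A fixed finite chain of these intervals, with overlaps of positive length, covers their union. Hence one affine function $a+bz$ serves for all of them.

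It follows that the affine function $\hat\ell_\tau-a-b\ell_\tau$ is $O(\Delta)$ on $B$, and therefore on $\mathcal X$. Substituting back gives the bound for $\hat h$. The bounds on $a$ and $b$ follow from (A1). ∎

Call $W$ *null* if $\langle W,R\rangle=0$ for every $R_\tau=A_\tau-\psi\circ\ell_\tau$. We use two kinds of local null system, based at rational $(\tau_1,x_1,r)$ with the closed ball $B(x_1,r)$ interior to $\mathcal X$.

1. $W_{\tau_1}=\partial_k\{\beta_i(\tau_1)\partial_j-\beta_j(\tau_1)\partial_i\}\varphi$, where $1\le i,j,k\le p$ and $\varphi\in C_c^\infty(B(x_1,r))$.
2. $W_{\tau_1}=e\,\Lambda_{\tau_1}k_v$ and $W_{\tau_2}=-e\,\Lambda_{\tau_2}k_v$. Here $\tau_2\ne\tau_1$ is rational, $e=(v/L-|\tau_2-\tau_1|)_+$, and $k_v=\varphi''(\cdot/v)/v$ with $\varphi\in C_c^\infty(-1,1)$. The system is zero when $e=0$.

The first kind is null by integration by parts, and the second by (2). Let $\varphi$ range over countable dense sets, and enumerate the systems as $W^{(1)},W^{(2)},\dots$. Each is bounded uniformly over planes satisfying (A2). Each depends continuously on the planes where the slopes are non-zero.

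**Lemma 8.** *Under the conditions of Theorem 4, let $D\in\mathcal D$ and $R_\tau=\dot\ell_\tau D(\tau,\cdot)$. If $\langle W^{(j)},R\rangle=0$ for all $j$, then $D$ lies in the closure of $\mathcal D_0$.*

*Proof.* By (A3), $f_X$ is bounded below, so $R\in H^1(T;L^2(\mathcal X))$. In particular, identities at rational levels extend to all levels by continuity.

The first kind of system shows that the distributional derivatives of $R_\tau$ orthogonal to $\beta(\tau)$ are constant. Since $\mathcal X$ is convex, $R_\tau=A_\tau-\psi_\tau\circ\ell_\tau$, with $\psi_\tau$ locally square integrable on $I_\tau=\ell_\tau(\operatorname{int}\mathcal X)$.

The second kind shows that, near any $z\in I_\tau$, the distribution $\psi_\tau''$ is locally constant in $\tau$. By non-crossing, $\{\tau:z\in I_\tau\}$ is an interval. These distributions therefore patch together on $I=\bigcup_\tau I_\tau$. Absorbing affine terms into $A_\tau$, we obtain $R_\tau=A_\tau-\psi\circ\ell_\tau$ with a single $\psi\in L^2_{\rm loc}(I)$.

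For a test function $\varphi$, the integral $\int\varphi\,\psi(\ell_\tau)\,dx$ is $C^1$ in $\tau$, as one sees by taking $\ell_\tau$ as a variable of integration. Hence the coefficients of $A_\tau$ belong to $H^1(T)$, and so $\psi\circ\ell\in H^1(T;L^2(\mathcal X))$. Since $1/L\le\dot\ell\le L$, it follows that $\psi$ is locally absolutely continuous and $\psi'\in L^2(\mu)$. Here $\mu$ is the image of Lebesgue measure on $T\times\mathcal X$ under $\ell$. Its density is locally bounded below on $I$.

Approximate $\psi'$ in $L^2(\mu)$ by functions in $C_c^\infty(I)$, keeping the value of $\psi$ at one point. Approximate $A$ in $H^1$ by smooth curves. The corresponding derivatives $\partial_\tau R$ converge in $L^2$. At any interior level, $R_\tau$ converges uniformly, because $\ell_\tau(\mathcal X)$ is then a compact subset of $I$.

So $R$, and hence $R/\dot\ell$, converges in $H^1(T;L^2(\mathcal X))$. Extend each approximation error linearly in $u$ so that it vanishes at $0$ and $1$. This gives elements of $\mathcal D_0$ converging to $D$. ∎

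### A.2 Proof of Theorem 4

**Scores.** Put $U=F(Y\mid X)$ and $\sigma_D=-\partial_uD(U,X)$. The map $D\mapsto\sigma_D$ is an isometry from $\mathcal D$ onto the functions in $L^2(P)$ with zero mean given $X$. Also,
$$E[\{\tau-1(U\le u)\}\sigma_D\mid X]=D(u,X).\tag{11}$$

Given smooth $A$ and compactly supported smooth $\psi$, let $Q^t$ be the quantiles defined by the pair $(h+t\psi\circ h,\ \ell+tA)$. Let $\vartheta$ be a smooth cutoff, equal to one on $T$ and supported in a small neighborhood of it. Let $D_1$ be smooth and vanish for $u$ near $T\cup\{0,1\}$. Set
$$G_t(u,x)=u+\vartheta(u)\{F(Q^t_u(x)\mid x)-u\}+tD_1(u,x).$$
Let $P_t$ keep the law of $X$ and give $U$ the conditional quantile function $G_t$. For small $t$, its response quantiles on $T$ are $Q^t$, and it belongs to $\mathcal P_\infty$ with a larger $L$.

Since the coefficient curves are $C^2$, we have $G_t=u+tD+o(t)$ in $C^1$, where
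$$D=\vartheta\,(A-\psi\circ\ell)/\dot\ell+D_1.$$
Thus $dP_t/dP=1+t\sigma_D+o(t)$ uniformly. The derivative of the target along this path is
$$\nu(D)=\dot Q_{\tau_0}(x_0)D(\tau_0,x_0).$$
By varying $D_1$, any element of $\mathcal D_0$ can be approximated by these directions without changing $\nu$. So $V$ is the squared norm of the derivative of the target on this linear space of scores, and clearly $V>0$. We show below that $V$ is finite. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), it then bounds the asymptotic variance of every regular estimator from below.

**The estimator.** Use $\lfloor n/\log n\rfloor$ observations to build the pilot of Section 2.3. Do so on a compact convex interior set containing a fixed ball around $x_0$ and the balls of $W^{(1)},\dots,W^{(M)}$.

Take $W$ from (3) with $m=n$ and $w=n^{-\lambda}$, where $1/(2s)<\lambda<1/2$. As before, $\tau_0$ is rounded to $T_n$. With all weights computed at the pilot, put
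$$\xi_0=\xi_W/\hat h'(\hat Q_{\tau_0}(x_0)),\qquad\xi_j=\xi_{W^{(j)}}.$$
By Lemmas 2 and 3, there is $c>0$ not depending on $M$, and there is $C_M$ not depending on $P$, such that the following holds with probability at least $1-C_M/n$. All these weights are bounded by $C_M$, the error of $\hat f$ is at most $n^{-c}$, and
$$\Delta\le C_Mn^{-1/2}\log^2n,\qquad|\hat Q_{\tau_0}(x_0)+P\xi_0-Q_{\tau_0}(x_0)|+\sum_{j=1}^M|P\xi_j|\le C_Mn^{-1/2-c}.\tag{12}$$
Let $M\to\infty$ so slowly that $M+C_M\le\log n$.

On another $\lfloor n/\log n\rfloor$ observations, minimize the empirical second moment of $\xi_0-\sum_{j\le M}c_j\xi_j$ subject to $\sum|c_j|\le M$. Call the minimizing function $\xi^*$. All these functions are bounded by a power of $\log n$, so $\xi^*$ also minimizes the population second moment up to $o_P(1)$.

Finally put $\tilde Q=\hat Q_{\tau_0}(x_0)+\mathbb P\xi^*$, averaging over the remaining $n-o(n)$ observations. By (12),
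$$\tilde Q-Q_{\tau_0}(x_0)=(\mathbb P-P)\xi^*+o_P(n^{-1/2}).\tag{13}$$

**Limits of the summands.** Fix any sequence of pilots satisfying these bounds. Lemma 7 and the interpolation argument in Lemma 3 give, after reducing $c$,
$$\hat\ell=a_n+b_n\ell+O(\Delta),\qquad\hat h'(\hat Q_\tau)=b_nh'(Q_\tau)+O(n^{-c}).\tag{14}$$
Note also that $h'(Q_\tau)/f(x,Q_\tau)=\dot\ell_\tau/f_X$. It suffices to work along subsequences on which $(a_n,b_n)$ converges. Renormalizing the true pair, we may take the limit to be $(0,1)$.

For fixed $j\ge1$, $\xi_j$ converges in $L^2(P)$ to a function $\zeta_j$ with zero mean given $X$. By (11),
$$P\zeta_j\sigma_D=\langle W^{(j)},\dot\ell D\rangle,$$
where the weights are now computed at the true planes.

The functions $\xi_0$ converge as well. They are uniformly bounded by Lemma 2. In (3), the first term converges directly, and the pooled terms involving $K_v$ are convergent Riemann sums. In the terms involving $K_w$, we may replace $\hat\ell$ by $a_n+b_n\ell$, because $\Delta/w\to0$. Since $nw\to\infty$, these terms form an approximate identity in $\tau$, centered at the solution of $\ell_\tau(x)=z_0$.

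They therefore converge pointwise, except possibly when $y=Q_{\tau_0}(x_0)$ or when that solution is an endpoint of the limit of $J$. Both exceptions are null sets. Hence $\xi_0\to\zeta_0$ in $L^2(P)$, where $\zeta_0$ has zero mean given $X$.

**Efficiency.** Let $D\in\mathcal D_0$, with $R=A-\psi\circ\ell$ as in (5). For every system $W'$ in use, (11) and (14) give
$$P\xi_{W'}\sigma_D=b_n\langle W',R\rangle+O(n^{-c}\sup|W'|).$$
Moreover, $R=A-\psi\{(\hat\ell-a_n)/b_n\}+O(\Delta)$. The null property and Lemma 2 now yield
$$P\zeta_0\sigma_D=\nu(D),\qquad P\xi^*\sigma_D\to\nu(D).\tag{15}$$

Let $\zeta^*$ be the projection of $\zeta_0$ onto the closure of $\{\sigma_D:D\in\mathcal D_0\}$. By (15) it is the Riesz representer of $\nu$. It therefore does not depend on the subsequence, and $V=P\zeta^{*2}<\infty$.

By Lemma 8, $\zeta_0-\zeta^*$ lies in the closed span of $\zeta_1,\zeta_2,\dots$. Every fixed finite combination is eventually admissible in the minimization, so $P\xi^{*2}\le V+o_P(1)$. This bound and (15) imply $P\xi^*\zeta^*\to V$. Consequently $P(\xi^*-\zeta^*)^2\to0$ in probability.

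Equation (13) now shows that $\tilde Q$ is asymptotically linear with influence function $\zeta^*$. The empirical second moment of $\xi^*$ estimates $V$ consistently. ∎
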